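# The Optimal Constant Factor of Single-Level Fast Gauss Transforms with Spherical Cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved fast Gauss transform of Yang, Duraiswami and Gumerov evaluates a sum of $N$ Gaussians at $M$ points in $d$ dimensions with $O(M+N)$ work. It clusters the sources, expands each cluster in a series, and lets a target use the clusters whose centers are near it. In this paper we determine how small the constant factor can be made when the clusters, the centers, the expansion functions and a cutoff radius for each term are all free. Work is counted in evaluated terms on worst-case data, and the error must be at most $\epsilon$ times the total absolute weight for all weights. For $d\ge3$ and $\epsilon\le1/4$ we find the optimal constant up to a factor polynomial in $d$ and $L=\ln(1/\epsilon)$. Up to such a factor, it equals the Monte Carlo cost $\epsilon^{-2}$ once $d/L$ passes a sharp threshold. We also show that if the Taylor expansion is kept, the best constant at fixed precision is $\exp\big((1+o(1))(\frac92Ld^2\ln d)^{1/3}\big)$ as $d\to\infty$. Thus no clustering makes it polynomial in $d$ for all data.

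## 1. Introduction

The fast Gauss transform of Greengard and Strain [7] approximates the sums

$$G(y_j)=\sum_{i=1}^N q_i\,e^{-\|y_j-x_i\|^2/h^2},\qquad j=1,\dots,M, \tag{1.1}$$

for sources $x_i$ and targets $y_j$ in $\mathbb R^d$. It produces values $\tilde G(y_j)$ with

$$|\tilde G(y_j)-G(y_j)|\le\epsilon\sum_i|q_i| \tag{1.2}$$

in $O(M+N)$ operations, with a constant factor that is exponential in $d$.

The improved fast Gauss transform (IFGT) of Yang, Duraiswami and Gumerov [17] was designed to make this factor polynomial. It replaces boxes by $k$-center clusters and truncates a Taylor series by total degree. For a fixed order, the length of one series is indeed polynomial in $d$. However, a low order requires small clusters, and then a target may have exponentially many neighbor clusters. Later work refined the error bounds and the choice of parameters [13], and reported that the method remains inefficient except at large bandwidths [9]. This leaves open what better clusters or better expansions could achieve.

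In this paper we answer the question for two classes of algorithms, both of which contain the IFGT. *Cluster schemes* use arbitrary clusters and expansions, and drop each term beyond some distance from its cluster center. *Taylor schemes* keep the expansion of [17], but use arbitrary clusters, truncation orders and neighbor rules. Let $C(d,\epsilon)$ and $C_T(d,\epsilon)$ be the optimal worst-case numbers of evaluated terms per point in the two classes, and let $L=\ln(1/\epsilon)$. For $d\ge3$ and $\epsilon\le1/4$ we prove the following.

1. $C(d,\epsilon)$ equals $e^{d\Phi(L/d)}$ up to a factor $(d+L)^{O(1)}$, where $\Phi$ is the explicit function (3.3) (Theorems 3.5 and 3.6).
2. There is a constant $\ell_*$ such that $e^{d\Phi(L/d)}=\epsilon^{-2}$ exactly when $d\ge L/\ell_*$ (Theorem 4.1).
3. If $d\to\infty$, $L/d\to\infty$ and $\ln L=o(d)$, then $C=((e^2+o(1))L/d)^d$, whereas eventually $C_T\ge(14L/d)^d$ (Theorem 4.2).
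4. For fixed $\epsilon$ and $d\to\infty$, $\ln C_T\sim(\frac92Ld^2\ln d)^{1/3}$ (Theorem 4.2).

The closest earlier results concern a single expansion on a given domain. Upper bounds on its length come from polynomial approximation [16] and from random features or projections [12, 3]. Aggarwal and Alman [1] found the optimal polynomial degree for the exponential, and proved running time lower bounds under the strong exponential time hypothesis. Chen and Phillips [4] applied Alon's rank bound [2] to feature maps for the Gaussian. Chen et al. [5] obtained nearly tight space bounds for streaming exponential sums by storing low degrees exactly and compressing the tail.

Our estimates for a single cluster are assembled from these ideas and from harmonic expansions of kernels, as in [15]. Our contribution is the joint optimization over all clusterings and all expansions, for which we know of no earlier matching bounds.

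The lower bounds are unconditional, but apply only to the classes described. They do not cover trees, translation operators, or methods that depend on the weights, such as coresets [11]. The hard data are very large grids, as is appropriate for the constant in $O(M+N)$.

The paper is organized as follows. In section 2 we recall the IFGT and define the two classes. In section 3 we prove the lower bound and give a matching algorithm. In section 4 we work out the dependence on dimension and precision. Section 5 contains our conclusions.

## 2. The IFGT and Its Generalizations

We rescale so that $h=1$, and put

$$K(x,y)=e^{-\|x-y\|^2},\qquad D=\sqrt L,\qquad \ell=L/d.$$

Thus $K(x,y)>\epsilon$ exactly when $\|x-y\|<D$. For a method that is linear in the weights, (1.2) holds for all weights if and only if every entry $K(x_i,y_j)$ is approximated within $\epsilon$. We call such a method *accurate*.

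Throughout, $d\ge3$ and $\epsilon\le1/4$. A quantity is *polynomial* if it is at most $(d+L)^{O(1)}$, with an absolute exponent. We write $A\lesssim B$ if $A/B$ is polynomial. The ball $B(c,R)$ has volume $V(R)$, and $|U|$ is the volume of a set $U$.

### 2.1. Taylor Schemes

With the cluster center at the origin, the expansion of order $p$ in [17] is

$$K_p(x,y)=e^{-\|x\|^2-\|y\|^2}\sum_{n<p}\frac{(2x\cdot y)^n}{n!}=\sum_{|\alpha|<p}e_\alpha(x)e_\alpha(y), \tag{2.1}$$

where $e_\alpha(x)=(2^{|\alpha|}/\alpha!)^{1/2}x^\alpha e^{-\|x\|^2}$. It has $r_p=\binom{p-1+d}{d}$ terms, with $r_0=0$. Writing $\mathrm{Poi}(\mu)$ for a Poisson variable of mean $\mu$, we have

$$|K-K_p|\le\Pr[\mathrm{Poi}(2\|x\|\|y\|)\ge p], \tag{2.2}$$

$$K-K_p=K\cdot\Pr[\mathrm{Poi}(2x\cdot y)\ge p]\qquad\text{if }x\cdot y\ge0. \tag{2.3}$$

The sequences $(e_\alpha(x))_\alpha$ are unit vectors with inner products $K$. Hence $K-K_p$ is $\sqrt2$-Lipschitz in each variable, for every $p$.

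A *Taylor scheme* partitions the sources into clusters and chooses a center for each. Every source has an order, and every target has an order, possibly zero, for each cluster. A source and a target interact through (2.1) with the smaller of their two orders. The work $W$ is the sum of $r_p$ over all these orders.

### 2.2. Cluster Schemes

A *cluster scheme* also partitions the sources into clusters $S$ with centers $c_S$. Each cluster has a finite list of terms. A term consists of two arbitrary real functions $\varphi_{Sj},\psi_{Sj}$ and a cutoff radius $D_{Sj}$. The output is

$$\tilde G(y)=\sum_S\ \sum_{j:\ \|y-c_S\|\le D_{Sj}}\psi_{Sj}(y)\sum_{x_i\in S}q_i\varphi_{Sj}(x_i). \tag{2.4}$$

A source evaluates all the terms of its cluster. A target evaluates the terms whose cutoff balls contain it. The work $W$ is the total number of these evaluations.

In both classes all choices may depend on the sources and the targets, and making them costs nothing. We define $C(d,\epsilon)$ as the supremum, over all sources and targets, of the least value of $W/(M+N)$ among accurate cluster schemes. We define $C_T(d,\epsilon)$ in the same way for Taylor schemes.

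## 3. The Optimal Constant Factor

### 3.1. The Exponent

For $b>0$ and $t\ge0$, put $\nu=t+\frac12$ and $w=\sqrt{b^2+\nu^2}$, and define

$$g(t)=(1+t)\ln(1+t)-t\ln t,\qquad \Lambda(b,t)=b+\tfrac12-w+\nu\ln(\nu+w)-t\ln b.$$

Let $I(b,t)=\Lambda(b,t)-g(t)$. For $\lambda\ge0$ and $\rho>0$ let

$$H(b,\lambda)=\max_{t\ge0}\ \min\{g(t),\,2\lambda-2I(b,t)\}, \tag{3.1}$$

$$F(\rho)=\max_{0\le\delta\le\sqrt\ell}\Big[\ln(1+\delta/\rho)+H\big(2\rho(\rho+\delta),\,\ell-\delta^2\big)\Big], \tag{3.2}$$

$$\Phi(\ell)=\inf_{\rho>0}F(\rho). \tag{3.3}$$

Here $\rho\sqrt d$ will be the radius of a cluster, and $\delta\sqrt d$ the distance of a target from its boundary. The two summands in (3.2) count the clusters at that distance and the terms needed for each.

Differentiation gives

$$\partial_t\Lambda=\operatorname{arsinh}(\nu/b),\qquad b\,\partial_b\Lambda=b+\tfrac12-w.$$

The last expression has the sign of $b-t(t+1)$, and substitution shows that $I(t(t+1),t)=0$. So $I\ge0$, with equality at the root $t_b>0$ of $t(t+1)=b$. It follows that

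$$0\le\min\{g(t_b),2\lambda\}\le H(b,\lambda)\le2\lambda. \tag{3.4}$$

In (3.1), any $t<t_b$ gives at most $\min\{g(t_b),2\lambda\}$. For $t\ge t_b$ and $b'<b$ we have $I(b,t)\le I(b',t)$. Hence $H$ is nondecreasing in $b$, as well as in $\lambda$.

By (3.4), only values of $t$ with $I(b,t)\le\lambda$ matter. The formula for $\partial_t\Lambda$ gives $\Lambda\ge t-2b$, so these values are $O(1+b+\lambda)$. In particular, the maxima in (3.1) and (3.2) are attained.

**Lemma 3.1.** *We have $\Phi(\ell)\le2\ell$, and $\Phi(\ell)=2+\ln\ell+o(1)$ as $\ell\to\infty$. In particular $e^{\Phi(\ell)}=O(1+\ell)$.*

*Proof.* By (3.4), $F(\rho)\le2\ell+\sqrt\ell/\rho$, which gives the first claim.

Put $a=2\rho^2$ and $z=e^s=1+\delta/\rho$. In (3.2) we then have $b=az$ and $\delta^2=b(\cosh s-1)$. We use the bounds $1+\ln t\le g(t)\le1+\ln(1+t)$ and the identity

$$\Lambda(b,t)=b+\tfrac12+\tfrac12\ln b+\max_\theta(\nu\theta-b\cosh\theta). \tag{3.5}$$

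For the upper bound take $a=2\ell/(e^2-1)$. Then $z<4$, and $b\ge1$ for large $\ell$. Taking $\theta=1$ in (3.5), we see that $I\le\ell-\delta^2$ implies

$$t-g(t)\le\ell-\tfrac a2(z-e)(z-e^{-1})\le e\ell/z.$$

For the last step, note that $z$ times the middle expression is a cubic whose maximum on $z>0$ is at $z=e$. Thus $t\le e\ell/z+O(\ln\ell)$, and $s+H\le s+g(t)\le2+\ln\ell+o(1)$.

For the lower bound let $a$ be arbitrary, and choose $s>0$ with $ae^s\,s\sinh s=\ell-1$. Then $\delta^2\le\ell$. If $s\ge2+\ln\ell$, the bound $F\ge s$ suffices.

If $1/e\le s\le2+\ln\ell$, take $\nu=b\sinh s=(\ell-1)/s$, which is large. The maximum in (3.5) is at $\theta=s$. Since $b\le e\nu$,

$$2(\ell-\delta^2)-2I=1-\ln b+2g(t)\ge g(t).$$

So $H\ge g(t)\ge1+\ln(\ell/s)-o(1)$, and the bound follows from $s-\ln s\ge1$.

If $s<1/e$, then $a$ exceeds the value that gives $s=1/e$. We use the $\delta$ of that case. Monotonicity of $H$ in $b$ gives $F\ge H\ge2+\ln\ell-o(1)$. ∎

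### 3.2. A Spherical Factorization

For unit vectors $u,v$,

$$K(c+R_xu,\,c+R_yv)=e^{-(R_x-R_y)^2}e^{-\kappa(1-u\cdot v)},\qquad\kappa=2R_xR_y. \tag{3.6}$$

We recall some facts from [6, Ch. 1], using the uniform probability measure on the sphere. The spherical harmonics of degree $k$ form a space of dimension $n_k=\frac{2k+d-2}{k+d-2}\binom{k+d-2}{k}$. Any real orthonormal basis $\{Y\}$ of this space satisfies

$$P_k(u\cdot v)=\frac1{n_k}\sum_Y Y(u)Y(v), \tag{3.7}$$

where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. By the Funk–Hecke formula and the series of the modified Bessel function,

$$e^{-\kappa(1-u\cdot v)}=\sum_{k\ge0}a_k(\kappa)P_k(u\cdot v),\qquad \frac{a_k}{n_k}=e^{-\kappa}\,\Gamma(\tfrac d2)\sum_{j\ge0}\frac{(\kappa/2)^{k+2j}}{j!\,\Gamma(j+k+\frac d2)}. \tag{3.8}$$

This kernel has the eigenvalue $a_k/n_k$ on harmonics of degree $k$, and its trace is $\sum a_k=1$.

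**Lemma 3.2.** *Uniformly in $\kappa>0$ and $k\ge0$,*

$$\ln n_k=d\,g(k/d)+O(\ln(d+k)),\qquad \ln a_k=-d\,I(\kappa/d,k/d)+O(\ln(d+k+\kappa)).$$

*Proof.* The first claim is Stirling's formula. For the second, put $b=\kappa/d$ and $t=k/d$, so that $k+d/2=d\nu$. The terms of (3.8) with $j\ge\kappa$ decrease geometrically, so it suffices to estimate the largest term with $j\le\kappa+1$.

Within the stated error, the logarithm of $(\kappa/2)^{2j}/(j!\,\Gamma(j+d\nu))$ is

$$J(j)=2j\ln(\kappa/2)-j\ln j-(j+d\nu)\ln(j+d\nu)+2j+d\nu.$$

This function is largest at $j_*=d(w-\nu)/2$, where it equals $dw-d\nu\ln(d(w+\nu)/2)$. For $j\le j_*$ we have $J'(j)\le2\ln(j_*/j)$, so rounding $j_*$ down loses at most $2$. Including the remaining factors of (3.8) gives $\ln(a_k/n_k)=-d\Lambda(b,t)$ within the stated error. ∎

A cluster may occupy only a small part of a sphere, and its expansion may be adapted to that part. The next lemma shows that, up to a polynomial factor, the saving is at most proportional.

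**Lemma 3.3.** *Let $\kappa$ be polynomial, let $0\le\lambda\le\ell$, and let $A$ be a Borel subset of the sphere of measure $\sigma>0$. Suppose that a sum of $r\ge1$ products $\varphi_j(u)\psi_j(v)$ of bounded Borel functions approximates $e^{-\kappa(1-u\cdot v)}$ within $\eta=2e^{-d\lambda}$, for all $u\in A$ and all $v$. Then*

$$r\gtrsim\sigma\, e^{dH(\kappa/d,\lambda)}.$$

*Proof.* Take an $(\eta/\kappa)$-net of the sphere with at most $(1+2\kappa/\eta)^d$ points. The logarithm of this number is polynomial. A random rotation sends a given point into $A$ with probability $\sigma$. By the union bound there are $\lesssim1/\sigma$ rotations such that each net point is sent into $A$ by one of them.

Given $u$, take its nearest net point $u'$ and such a rotation $O$, and use the given approximation at $(Ou',Ov)$. The kernel is $\kappa$-Lipschitz in $u$. We therefore obtain an approximation within $2\eta$ on the whole sphere, with $r'\lesssim r/\sigma$ terms.

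We next use a version of the trace argument of [2]. Let $\mathcal K$ and $\mathcal A$ be the integral operators of the kernel and of this approximation, and let $E=\mathcal K-\mathcal A$. Both $|\operatorname{tr}E|$ and the Hilbert–Schmidt norm $\|E\|_2$ are at most $2\eta$.

Let $\Pi$ project on the first $r'$ eigenfunctions of $\mathcal K$, and put $\Pi'=1-\Pi$. The Eckart–Young theorem gives $\|\Pi'\mathcal K\Pi'\|_2\le\|E\|_2$, and so $\|\Pi'\mathcal A\Pi'\|_2\le4\eta$. An operator $X$ of rank at most $r'$ satisfies $|\operatorname{tr}X|\le\sqrt{r'}\|X\|_2$. Hence

$$\operatorname{tr}\Pi'\mathcal K\Pi'=\operatorname{tr}E-\operatorname{tr}\Pi E\Pi+\operatorname{tr}\Pi'\mathcal A\Pi'\le8\eta\sqrt{r'}.$$

If $r'\le n_k/2$, the left side is at least $a_k/2$. So for every $k$,

$$r'\ge\min\{n_k/2,\ (a_k/(16\eta))^2\}.$$

Let $t$ attain $H(\kappa/d,\lambda)$ and take $k=\lfloor td\rfloor$, which is polynomial. The function $g$ is increasing and subadditive, and $\Lambda$ increases with $t$. Replacing $t$ by $k/d$ therefore lowers $g$, and raises $I$, by at most $g(1/d)=O(d^{-1}\ln d)$. Lemma 3.2 finishes the proof. ∎

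### 3.3. Arbitrary Space Subdivisions

We now describe the hard data. Divide a large cube $Q$ into equal small cubes of half-diagonal $\tau$, and put a source and a target at the center of each. Write $\hat x$ for the center of the small cube containing $x$. We take $\tau$ sufficiently small in terms of $d$ and $\epsilon$.

Fix a margin of at least $D$. For a cluster $S$, let $U$ be the union of those small cubes of its sources that lie farther than the margin from $\partial Q$. We ignore clusters with $U$ empty. We take $Q$ so large that the sets $U$ together fill half of it.

Let $W_S$ be the work spent on $S$, multiplied by the volume of a small cube. Then

$$W_S\ge T|U|\ \text{ for every }S\qquad\text{implies}\qquad W\ge T(M+N)/4. \tag{3.9}$$

Three facts follow from the definitions, for any accurate scheme.

**(G1)** Evaluating the terms of $S$ at $\hat x$ and $\hat y$, cutoffs included, approximates $K(x,y)$ on $U\times Q$ within $\epsilon+2\tau\le2\epsilon$.

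**(G2)** If $\hat y$ evaluates at least $n$ terms of $S$ for every $y$ in a Borel set $Z\subset Q$, then $W_S\ge n|Z|$. The same holds for sources, with $Z\subset U$.

**(G3)** If $y$ is within $D-3\tau$ of $U$, then $\hat y$ evaluates at least one term of $S$.

**Lemma 3.4.** *Let $1\le T\le\epsilon^{-2}$. If $|U|\ge(\pi/2)^{d/2}T$ in an accurate cluster scheme, then $S$ has at least $T/36$ terms.*

*Proof.* Give $U$ the uniform probability measure. The squared Hilbert–Schmidt norm of $K$ is at most $|U|^{-1}\int e^{-2\|x\|^2}dx\le1/T$. So the approximation in (G1) has norm at most $T^{-1/2}+2\epsilon\le3T^{-1/2}$. Its trace is at least $1-2\epsilon\ge1/2$. Its rank is therefore at least $T/36$. ∎

**Theorem 3.5.** *For $d\ge3$ and $\epsilon\le1/4$, the constant of cluster schemes satisfies $C(d,\epsilon)\gtrsim e^{d\Phi(\ell)}$.*

*Proof.* Let $T=e^{d\Phi(\ell)}\le\epsilon^{-2}$. Define $R_0$ by $V(R_0)=(\pi/2)^{d/2}T^2$, and let $R_1=De^{-\Phi(\ell)}$. By Lemma 3.1, $R_0$ and $1/R_1$ are polynomial. We use the margin $2R_0+D$. By (3.9) it suffices to prove $W_S\gtrsim T|U|$ for a cluster $S$ with center $c$. By Lemma 3.4 and (G2), we may assume that $|U|<(\pi/2)^{d/2}T$.

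Suppose first that some $x\in U$ has $\|x-c\|>R_0$. Applying (G3) on the ray from $c$ through $x$, we find a term with cutoff radius at least $\|x-c\|+D-4\tau$. This term is evaluated throughout $B(c,\|x-c\|)\cap Q$. That set contains a ball of radius $R_0$ whose boundary passes through $x$. So $W_S\ge V(R_0)\ge T|U|$.

Now suppose that $U\subset B(c,R_0)$. Let $\sigma(R)$ be the fraction of the sphere of radius $R$ about $c$ that lies in $U$. Consider $R\in[R_1,R_0]$ with $\sigma(R)>0$. Put $\rho=R/\sqrt d$, let $\delta$ attain $F(\rho)$, and put $\Delta=\delta\sqrt d\le D$.

Let $r$ be the number of terms with cutoff radius at least $R+\Delta-4\tau$. As above, (G3) gives $r\ge1$. The sphere of radius $R+\Delta$ about $c$ lies in $Q$, and only these $r$ terms are used on it. By (G1) and (3.6), Lemma 3.3 applies with $\kappa=2R(R+\Delta)$ and $\lambda=\ell-\delta^2$.

All $r$ terms are evaluated throughout $B(c,R+\Delta-5\tau)$. Hence

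$$W_S\ge\tfrac12\,r\,V(R+\Delta)\gtrsim\sigma(R)V(R)\,e^{dF(\rho)}\ge\sigma(R)V(R)\,T.$$

By (G2) and (G3) we also have $W_S\ge V(D)/2=V(R_1)T/2$. Integration in polar coordinates now gives

$$|U|\le V(R_1)+d\int_{R_1\le R\le R_0}\sigma(R)V(R)\,\frac{dR}{R}\lesssim\frac{W_S}{T}.\qquad ∎$$

### 3.4. The Algorithm

The algorithm has an integer parameter $\beta$. We take $\beta=1$ to minimize the number of terms, and $\beta=\lfloor\sqrt d\rfloor$ to make the terms and the neighbor search cheap. We write $\lesssim_\beta$ for an inequality up to a factor $(d+L)^{O(\beta)}$.

**Step 1:** Choose $\rho$ with $F(\rho)\le\Phi(\ell)+1/d$ such that $R=\rho\sqrt d$ is polynomial.

**Step 2:** Split the coordinates into $\beta$ nearly equal blocks. For a block of size $m$, take a periodic covering of $\mathbb R^m$ by balls of radius $R\sqrt{m/d}$ with density $O(m\ln m)$, and shift it uniformly at random. The cluster centers are the Cartesian product of these sets of centers. Assign each source to a center within distance $R$.

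**Step 3:** Let $p=\lceil4R(R+D)+L+1\rceil$. Write $(u\cdot v)^n=\sum_{k\le n}c_{nk}P_k(u\cdot v)$, where $c_{nk}\ge0$ by positive definiteness. For $x=R_xu$ and $y=R_yv$ relative to a center, this gives

$$K_p(x,y)=\sum_{k<p}f_k(R_x,R_y)P_k(u\cdot v),\qquad f_k=e^{-R_x^2-R_y^2}\sum_{n=k}^{p-1}c_{nk}\frac{(2R_xR_y)^n}{n!}. \tag{3.10}$$

**Step 4:** Divide $B(0,R+D)$ into shells with outer radii $D_0=R$ and $D_{i+1}=\min\{(1+1/d)D_i,R+D\}$. Shell $0$ is the ball $B(0,R)$. Let $\alpha_{ki}$ be the maximum of $f_k$ for $R_x\le R$ and $y$ in the closure of shell $i$. With a large absolute constant $c_0$, put

$$m_{ki}=\big\lceil(d+L)^{c_0\beta}(\alpha_{ki}/\epsilon)^2\big\rceil.$$

If $n_k\le m_{ki}$, separate $P_k$ on shell $i$ exactly by (3.7). Otherwise replace it by the mean of $m_{ki}$ independent copies of $\xi(u)\xi(v)$, with $\xi$ as defined below.

**Step 5:** Multiply the terms for shell $i$ by the indicator that $y$ lies in that shell, give them the cutoff radius $D_i$, and evaluate (2.4).

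To define $\xi$, we use the standard basis of harmonics in polar angles [6, Ch. 1]. It is indexed by integers $k=k_1\ge\dots\ge k_{d-2}\ge|k_{d-1}|$. Each basis function is a product of $d-1$ explicit univariate factors, each involving at most two consecutive indices.

Split the indices into $\beta$ consecutive runs of nearly equal length. Assign an independent random sign to every possible value of every run, and let $Z_Y$ be the product of the $\beta$ signs belonging to the basis function $Y$. Put

$$\xi(u)=n_k^{-1/2}\sum_YZ_Y\,Y(u).$$

Products of random signs were used for kernel features by Kar and Karnick [8].

### 3.5. Complexity and Error Bounds

**Theorem 3.6.** *Let $d\ge3$ and $\epsilon\le1/4$. The algorithm is accurate with probability at least $1-2^{-d}$, and its expected work is $\lesssim_\beta(M+N)e^{d\Phi(\ell)}$. In particular, $C(d,\epsilon)\lesssim e^{d\Phi(\ell)}$.*

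*For $\beta=\lfloor\sqrt d\rfloor$, the expected number of operations is at most $(M+N)e^{d\Phi(\ell)}(d+L)^{O(\sqrt d)}$. Here the parameters $\rho$ and $m_{ki}$, which depend only on $d$ and $\epsilon$, are given. Real arithmetic, elementary functions, rounding, random numbers and table lookups have unit cost.*

*Proof.* We first justify Step 1. If $\Phi=2\ell$, take $\rho=d\sqrt\ell$. Otherwise take $\rho$ with $F(\rho)<\min\{2\ell,\Phi+1/d\}$. Then (3.4) with $\delta=0$ and $b=2\rho^2$ gives $\ln(1+t_b)\le g(t_b)\le\Phi+1$. So $\rho=O(1+\ell)$ by Lemma 3.1. Taking $\delta=\sqrt\ell$ in (3.2) also gives

$$1+D/R\le e^{F(\rho)}. \tag{3.11}$$

Thus $R$, $D/R$, $p$ and the number of shells are polynomial.

The coverings in Step 2 come from a simple form of Rogers' argument [14]. Every point of the unit torus in dimension $m\ge2$ is within $1/(2m)$ of the grid of mesh $m^{-2}$. Random balls of radius $\frac12(1-\frac1m)$ and total volume $O(m\ln m)$ cover all $m^{2m}$ grid points with probability at least $1/2$. Enlarging their radii to $1/2$ covers the torus, and multiplies the density by at most $4$. The covering can be found and checked in $m^{O(m)}$ expected operations.

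An $m$-dimensional ball of radius $R\sqrt{m/d}$ has volume $(2\pi eR^2/d)^{m/2}/\Theta(\sqrt m)$. So the number of cluster centers per unit volume is $\lesssim_\beta1/V(R)$. The expected number within distance $D_i$ of any given target is therefore $\lesssim_\beta(D_i/R)^d$.

*Error.* A target farther than $R+D$ from a center has $K\le\epsilon$ for all sources of that cluster. For the other targets, (2.2) and the bound $\Pr[\mathrm{Poi}(\mu)\ge p]\le e^{2\mu-p}$ give $|K-K_p|\le\epsilon/2$. It remains to show that the sampling error for $P_k$ on shell $i$ is at most $\epsilon/(2p\alpha_{ki})$.

The $Z_Y$ are orthonormal random variables, so $\mathbb E\,\xi(u)\xi(v)=P_k(u\cdot v)$. A polynomial $X$ of degree $\beta$ in independent signs satisfies $\|X\|_{L^\gamma}\le\gamma^{\beta/2}\|X\|_{L^2}$ for $\gamma\ge2$ [10, Thm. 9.21]. Hence $\|\xi(u)\xi(v)\|_{L^\gamma}\le(2\gamma)^\beta$. By symmetrization and Khintchine's inequality, the sampling error at a fixed pair $(u,v)$ has $L^\gamma$ norm at most

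$$2\sqrt{\gamma/m_{ki}}\,(2\gamma)^\beta.$$

It exceeds $e$ times this value with probability at most $e^{-\gamma}$.

The error is a polynomial of degree less than $p$ in each of $u$ and $v$. By Bernstein's inequality on great circles, its supremum is at most twice its maximum over pairs from a net of geodesic mesh $1/(4p)$. This net has $O(p)^d$ points. A polynomial $\gamma$ therefore makes the total failure probability, over all pairs and all $k$ and $i$, at most $2^{-d}$. For large $c_0$ the required bound follows. All clusters use the same signs.

*Work.* Each $f_k$ is a sum of at most $p$ products. So the pair $(k,i)$ contributes at most $p\min\{n_k,m_{ki}\}$ terms. We claim that

$$\min\{n_k,m_{ki}\}\,(D_i/R)^d\lesssim_\beta e^{dF(\rho)}. \tag{3.12}$$

If $k=0$ or $\alpha_{ki}\le\epsilon$, this follows from (3.11). Otherwise let $\alpha_{ki}$ be attained at radii $R_x,R_y>0$, and put $\Delta=\delta\sqrt d=|R_x-R_y|$. All terms of $f_k$ are nonnegative, so comparison with (3.6) and (3.8) gives

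$$\alpha_{ki}\le e^{-\Delta^2}a_k(2R_xR_y).$$

In particular $\Delta<D$. We also have $R_xR_y\le R(R+\Delta)$ and $D_i\le(1+1/d)(R+\Delta)$. By Lemma 3.2 and the monotonicity of $H$, the left side of (3.12) is

$$\lesssim_\beta(1+\delta/\rho)^d\exp\big(dH(2\rho(\rho+\delta),\ell-\delta^2)\big)\le e^{dF(\rho)}.$$

Summing (3.12) over $k$ and $i$ bounds the expected work of a target. Since $D_i\ge R$, it also bounds the work of a source. Accuracy depends only on the signs, and work only on the shifts. So for $\beta=1$ some outcome is an accurate cluster scheme with the stated work.

*Operations.* Let $\beta=\lfloor\sqrt d\rfloor$. We evaluate $\xi(u)$ by summing over one run at a time, carrying only the last index forward. This takes $(d+L)^{O(\sqrt d)}$ operations, as does drawing its signs.

In each coordinate block we can list the centers within $R+D$ of a point in $(d+L)^{O(\sqrt d)}$ operations. We combine these lists block by block. A partial choice is kept only if completing it with the nearest centers of the remaining blocks stays within $R+D$. Every kept choice leads to a neighbor center, so the cost per neighbor is $(d+L)^{O(\sqrt d)}$. By (3.11), the expected number of neighbors is $\lesssim_\beta e^{d\Phi(\ell)}$. ∎

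## 4. Dependence on Dimension and Precision

### 4.1. The Critical Dimension

Random features [12] need about $\epsilon^{-2}$ terms, up to a polynomial factor, on a ball of polynomial radius. Beyond a critical dimension, no cluster scheme improves on this cost.

**Theorem 4.1.**

*(a) Let $\epsilon\le1/4$ and $d\ge5L$. On the grid of section 3.3, every accurate cluster scheme has $W\ge(M+N)/(144\epsilon^2)$. This remains true if the cutoff balls are replaced by arbitrary sets.*

*(b) There is a finite $\ell_*\ge1/5$ such that $\Phi(\ell)=2\ell$ for $\ell\le\ell_*$, and $\Phi(\ell)<2\ell$ for $\ell>\ell_*$.*

*Proof.* (a) Neither (G1)–(G3) nor Lemma 3.4 uses the shape of the cutoffs. By that lemma we may assume $|U|<(\pi/2)^{d/2}\epsilon^{-2}$. Since $\Gamma(d/2+1)\le(d/2)^{d/2}$, we have $V(D)^{1/d}\ge\sqrt{2\pi\ell}$. For $\ell\le1/5$ this gives

$$\big(V(D)/|U|\big)^{1/d}\ge2\sqrt\ell\,e^{-2\ell}>2.9\,\ell,\qquad\text{while}\qquad e^{2\ell}<1+2.5\,\ell.$$

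For small $\tau$, the Brunn–Minkowski inequality gives $|U+B(0,D-3\tau)|\ge e^{2\ell d}|U|$. Now apply (G2), (G3) and (3.9).

(b) Letting $d\to\infty$ with $\ell$ fixed in (a) and Theorem 3.6 shows that $\Phi(\ell)=2\ell$ for $\ell\le1/5$.

Next, $C(d,\epsilon)$ is nondecreasing in $d$. Indeed, data can be placed in a hyperplane, and concentric balls meet a hyperplane in concentric balls. Let $\ell_1<\ell_2$ have a rational ratio, and let $L\to\infty$ with $L/\ell_1$ and $L/\ell_2$ integers. Theorems 3.5 and 3.6 give $\Phi(\ell_2)/\ell_2\le\Phi(\ell_1)/\ell_1$.

By its definition $\Phi$ is nondecreasing. So this inequality extends to all $\ell_1<\ell_2$, and $\Phi$ is continuous. Finally, $\Phi(\ell)/\ell\to0$ as $\ell\to\infty$ by Lemma 3.1. ∎

### 4.2. Multivariate Taylor Expansions

For fixed $\epsilon$, Theorem 3.6 and Lemma 3.1 show that $C(d,\epsilon)$ is polynomial in $d$. We now measure what is lost by keeping the expansion (2.1).

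**Theorem 4.2.**

*(a) For fixed $\epsilon\le1/4$ and $d\to\infty$,*

$$\ln C_T(d,\epsilon)=(1+o(1))\big(\tfrac92\,L\,d^2\ln d\big)^{1/3}.$$

*(b) If $d\to\infty$, $\ell\to\infty$ and $\ln L=o(d)$, then*

$$C(d,\epsilon)=\big((e^2+o(1))\ell\big)^d,\qquad C_T(d,\epsilon)\ge\big((c_T-o(1))\ell\big)^d,$$

*where $c_T=\min_{s>0}e^{1+s}/\ln\cosh s\approx14.2$.*

*Proof.* For both lower bounds on $C_T$ we use the grid with margin $D$, and put the center of a cluster $S$ at the origin. Let $x\in U$ and $y\in Q$, and let $p$ be the smaller of the orders of $\hat x$ and $\hat y$. The Lipschitz bound of section 2.1 gives

$$|K(x,y)-K_p(x,y)|\le\epsilon+3\tau. \tag{4.1}$$

(a) Fix $0<\Delta<D$. Take $\tau$ so small that $\Delta\le D-3\tau$ and $(\epsilon+3\tau)e^{\Delta^2}\le\theta$, where $\theta<1$ does not depend on $d$. Define $R$ by $V(R)=|U|/2$, and choose $U'\subset U\setminus B(0,R)$ of volume $V(R)$.

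Let $x\in U'$ and $\|y-x\|\le\Delta$. The order of $\hat y$ is at least $1$ by (G3). If $R\ge\Delta$, then $x\cdot y\ge R(R-\Delta)$. In that case (2.3) and (4.1) give $\Pr[\mathrm{Poi}(2R(R-\Delta))\ge p]\le\theta$, and Chebyshev's inequality gives $p\ge2R^2-O(R)$.

The Brunn–Minkowski inequality gives $|U'+B(0,\Delta)|\ge V(R+\Delta)$. So by (G2),

$$W_S/|U|\ge\tfrac12\,r_p\,(1+\Delta/R)^d\qquad\text{for some }p\ge\max\{1,\,2R^2-O(R)\}.$$

We use $r_{n+1}\ge(d/n)^n$ and the monotonicity of $r_p$. If $R\le d^{1/3}/\ln d$ or $R\ge d^{1/3}$, the logarithm of the right side is $\Omega(d^{2/3}\ln d)$, which is more than is claimed. In the remaining range it is at least

$$(1-o(1))\Big(\frac{d\Delta}{R}+\frac23R^2\ln d\Big)\ge(1-o(1))\big(\tfrac92\Delta^2d^2\ln d\big)^{1/3}. \tag{4.2}$$

Apply (3.9), and then let $\Delta$ tend to $D$.

For the upper bound, use Step 2 with $\beta=1$ and $R=(3dD/(4\ln d))^{1/3}$. Put $\mu=2R(R+D)$ and $p=\lceil\mu+\sqrt{\mu/\epsilon}\,\rceil$. Give the order $p$ to all sources and to all targets within $R+D$ of a center, and the order $0$ otherwise. This scheme is accurate by (2.2) and Chebyshev's inequality.

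Its expected work per point is $\lesssim r_p(1+D/R)^d$. Moreover,

$$\ln r_p\le p\ln\frac{e(p+d)}{p}=\Big(\frac23+o(1)\Big)R^2\ln d.$$

Our choice of $R$ attains the minimum in (4.2) for $\Delta=D$.

(b) The formula for $C$ follows from Lemma 3.1 and Theorems 3.5 and 3.6. For $C_T$, put $R_2=(d+L)^4$ and note that $r_p\ge p^d/d!$.

Suppose that a third of $U$ lies outside $B(0,R_2)$. By (4.1) with $y=x$ and Chebyshev's inequality, those sources have order at least $R_2^2$. Suppose instead that a third of $U$ lies inside $B(0,1/R_2)$. Then (G3) gives $W_S\ge V(D/2)\ge(R_2/2)^d|U|/3$. In both cases $W_S/|U|$ exceeds the claimed bound.

Otherwise, by the pigeonhole principle, there is a polynomial $R$ such that

$$U'=\{x\in U:\ R/(1+1/L)\le\|x\|\le R\}$$

satisfies $|U'|\gtrsim|U|$. Put $L'=L-c_1\ln(d+L)=(1-o(1))L$, with $c_1$ a large absolute constant. Choose $s>0$ with $R^2(1+e^{2s})\ln\cosh s=L'$.

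For $x\in U'$ let $y=e^sx$ and $\mu=\|x\|^2+\|y\|^2$. Then $2x\cdot y=\mu/\cosh s$, and

$$\|x-y\|^2=\mu(1-1/\cosh s)\le\mu\ln\cosh s\le L'.$$

So $y\in Q$, and $\mu$ is polynomial. All terms of the Taylor series are positive at $(x,y)$. The term of degree $n=\lfloor\mu\rfloor$ is

$$e^{-\mu}\frac{\mu^n}{n!}(\cosh s)^{-n}\gtrsim e^{-L'},$$

which exceeds $2\epsilon$ when $c_1$ is large. By (4.1), the order of $\hat y$ must exceed $\mu\ge(1-o(1))L/\ln\cosh s$. This holds on the set $e^sU'$, whose volume is $e^{sd}|U'|$. By (G2) and Stirling's formula,

$$W_S/|U|\ge\Big((1-o(1))\,\frac{e^{1+s}}{\ln\cosh s}\,\ell\Big)^d.$$

The claim follows from (3.9). ∎

### 4.3. Numerical Values

The values in this subsection come from solving the stationarity equations of (3.1)–(3.3) numerically. They are not certified, and no theorem depends on them.

We find $\ell_*\approx0.99$, with $\rho\approx0.85$, $\delta\approx0.41$ and $t\approx1.32$. This puts the critical dimension near $1.01\ln(1/\epsilon)$, or about $2.3$ dimensions per decimal digit of precision. Just below that dimension, the best clusters have radius about $0.85\,h\sqrt d$. These figures describe exponents only, and the suppressed factors will matter in small dimensions.

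## 5. Conclusions

We have determined, up to a polynomial factor, the best worst-case constant of a single-level Gauss transform whose terms are cut off by distance to the cluster center. At high precision and large $d$, the base of the exponential is $e^2L/d\approx7.39\,L/d$, against at least $14\,L/d$ for Taylor expansions. Above the critical dimension the constant is $\epsilon^{-2}$ up to a polynomial factor. At fixed precision, the polynomial dependence on $d$ sought in [17] can be attained for all data, but not with Taylor expansions.

Two questions remain open: the exact exponent when $d<5L$ and the terms may have arbitrary target sets, and the exponent for hierarchical clusters.
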